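# Every Aggregation in Its Right Place

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) may use a different aggregation in each layer. Known comparisons of Sum, Mean and Max concern which aggregations a network has, rather than where and how often it applies them. We ask when one *sequence* of aggregations subsumes another, where a single ReLU network must work on graphs of all sizes.

We prove that with unbounded input features this happens exactly when the second sequence is a subsequence of the first. The same rule holds on featureless graphs, counting from the first Sum, and with features in $[0,1]$ whenever the subsumed sequence contains a Sum. In these settings, no amount of width or of other layers makes up for one aggregation that is missing or misplaced. The result extends to layers with several aggregations. For every architecture, the failure shows on one finite forest, whatever the weights.

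## 1 Introduction

In each layer of a message passing GNN, every vertex aggregates the states of its neighbours and updates its own state with a neural network. The usual aggregations are entrywise Sum, Mean and Max. Layers need not agree on the choice. Architecture search selects an aggregation for each layer [Gao et al., 2020], and some models use several side by side [Corso et al., 2020]. We call the list of these choices the *schedule* of the network.

Rosenbluth, Toenshoff and Grohe [2023] compared the three aggregations in terms of *uniform* expressivity, in which one network has to approximate a function on all graphs. With bounded input features, Sum-GNNs approximate all Mean-GNNs and Max-GNNs. With unbounded features they do not. Even on featureless graphs, a Sum layer followed by a Mean or Max layer computes a function that Sum-GNNs cannot approximate. So mixing aggregations helps, and this raises two issues.

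1. **Number.** One Max layer adds power. Does a second one add more, if Sum and Mean layers are available without limit?
2. **Order.** In the separating example, Sum comes first. Could a deeper network do all its Mean layers first, or all its Max layers last?

Both are instances of one question: *when does one schedule subsume another?*

There are reasons to expect a complicated answer. The sum and the degree determine the mean. On regular graphs, Sum and Mean commute. Moreover, edges are undirected, so a vertex can send out a value and get it back multiplied by a degree, divided by a degree, or compared with its neighbours' values. A deep network might therefore prepare the ingredients of a computation in one order and assemble them in another. We show that on general graphs it cannot.

### 1.1 Our Contribution

All results concern uniform additive approximation of vertex-level functions by ReLU GNNs.

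- **Only subsequences.** With unbounded input features, one schedule subsumes another if and only if it contains it as a subsequence (Sections 3 and 4). We also classify all pairs of schedules on featureless graphs. With features in $[0,1]$, the rule holds for every sequence of aggregations that contains a Sum.

- **One forest defeats all weights.** The hard function for a sequence is simply the composition of its aggregations. For each architecture that lacks the sequence, we build one finite forest on which every choice of weights has a large error. Consequently, global readouts and size-dependent weights do not help (Section 4).

- **Kind, number and order.** (Sum, Mean)-GNNs and (Sum, Max)-GNNs are incomparable. Each further layer of any one aggregation adds power, and so does each further change of aggregation. All of this holds on featureless graphs (Section 5).

- **The price of not choosing.** A sequence that subsumes all sequences of length $m$ needs length $3m$, and this suffices (Section 5).

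Section 6 describes the cases that remain open. The proofs are in the appendix.

### 1.2 Related Work

The power of GNNs to distinguish graphs was characterised in [Xu et al., 2019; Morris et al., 2019]. The closest work to ours is [Rosenbluth et al., 2023], whose model and notion of subsumption we use. In each of its separations, the weaker class uses a single aggregation. We also borrow its idea of describing a ReLU computation by a finite set of polynomials. Later uniform separations concern receiver-dependent messages [Grohe and Rosenbluth, 2024] and self-attention versus virtual nodes [Rosenbluth et al., 2024].

For Boolean classifiers, aggregations are compared through logic in [Schönherr and Lutz, 2025; Hauke and Wałęga, 2026]; see the survey [Kuusisto and Lutz, 2026]. Sälzer et al. [2026] combine Mean with Sum or Max to check polynomial counting constraints. We are not aware of earlier separations by the order of the aggregations, or by the number of layers of one kind when the other kinds are unlimited.

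Two further results are related to our treatment of Max. Computing a maximum exactly through a sum requires a large latent dimension [Wagstaff et al., 2022]. A fixed piecewise polynomial GNN fails to distinguish some pair of trees of depth two [Khalife and Basu, 2023]. Unfolding graphs into trees is standard; see [Barceló et al., 2020].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Maxima of vectors and inequalities between vectors are entrywise, and $|x|$ is the maximum norm.

### 2.1 Graphs

Graphs are finite, simple and undirected. They have no isolated vertices, so Mean and Max are always defined. A graph is *featured over* $S\subseteq\mathbb R$ if every vertex carries a vector in $S^p$, for some $p$. Graphs featured over $\{1\}$ are *featureless*.

### 2.2 Feedforward Neural Networks

A feedforward neural network (FNN) is an acyclic network in which each non-input node applies ReLU or the identity to an affine function of its predecessors. Weights and biases are arbitrary reals. The *activation pattern* on an input records which ReLU nodes have a positive argument. On all inputs with the same pattern, an FNN agrees with one affine map.

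### 2.3 Graph Neural Networks and Schedules

A *schedule* is a nonempty sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of nonempty subsets of $\{\mathrm{Sum},\mathrm{Mean},\mathrm{Max}\}$. A schedule of singletons is a *word*, written $w=w_1\cdots w_m$.

A *$\sigma$-GNN* $\mathcal N$ consists of FNNs $F_1,\dots,F_T$ of matching dimensions. The *state* $h_v^0$ of a vertex at time $0$ is its feature, and

$$h_v^t=F_t\Big(h_v^{t-1},\ \big(\mathrm{agg}(h_u^{t-1}:u\in N(v))\big)_{\mathrm{agg}\in\sigma_t}\Big).$$

The output is $\mathcal N(G,v)=h_v^T$. The *architecture* of $\mathcal N$ is all of this data except the values of the weights and biases. We say that $\mathcal N$ *realizes* its architecture.

A word $w$ is a *subsequence* of $\sigma$, written $w\sqsubseteq\sigma$, if there are $t_1<\dots<t_m$ with $w_i\in\sigma_{t_i}$ for all $i$. A *selection* of a schedule $\pi=(\pi_1,\dots,\pi_m)$ is a word with $w_i\in\pi_i$ for all $i$. We write $\pi\sqsubseteq\sigma$ if every selection of $\pi$ is a subsequence of $\sigma$.

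### 2.4 Expressivity

A *feature transformation* $f$ assigns a vector $f(G)(v)$ to every vertex of every featured graph. A class of GNNs *approximates* $f$ over $S$ if, for every $\varepsilon>0$, some member $\mathcal N$ satisfies $|\mathcal N(G,v)-f(G)(v)|\le\varepsilon$ for all $G$ featured over $S$ and all $v$. One class *subsumes* another over $S$, written $\ge^S$, if it approximates everything that the other approximates.

For a word $w$, let $f_w$ be the transformation of scalar features that applies $w_1$, then $w_2$, and so on, with no computation in between. It is computed by a $w$-GNN. For example, on featureless graphs $f_{\mathrm{Sum}\cdot\mathrm{Max}}$ is the largest degree of a neighbour.

## 3 Subsequences Are Subsumed

A network can carry its state through layers that it does not need. It can also collect several aggregations of the same state, one after another.

**Lemma 3.1.** *If $\pi\sqsubseteq\sigma$, then the transformation computed by any $\pi$-GNN is computed exactly by some $\sigma$-GNN.*

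## 4 Nothing Else Is

Our main result is that an architecture lacking the subsequence $w$ does not come within any finite distance of $f_w$.

**Theorem 4.1.** *Let $w$ be a word and $\sigma$ a schedule with $w\not\sqsubseteq\sigma$. Assume one of the following:*

- *(a) $S=\mathbb N$;*
- *(b) $S=[0,1]$, and $w$ contains Sum;*
- *(c) $S=\{1\}$, and $w$ begins with Sum.*

*Then for every architecture $\mathcal A$ with schedule $\sigma$ and scalar input and output, and every $\varepsilon>0$, there is a finite forest $G$ featured over $S$ such that every GNN $\mathcal N$ realizing $\mathcal A$ satisfies*

$$\max_{v\in V(G)}|\mathcal N(G,v)-f_w(G)(v)|>\varepsilon .$$

The forest has a level for each letter of $w$. Let $\tau_i$ be the layer that matches $w_i$ when $w$ is matched greedily into the schedule. We show that level $i$ has a *relation*: an integer combination of vertices that cancels their states at all times before $\tau_i$, but does not cancel the target. The argument has three parts.

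1. Below a Sum or Mean level, all vertices have the same kinds of upper neighbours. They therefore cannot tailor their messages to any one receiver.
2. At a Sum or Mean level, we vary the multiplicities of neighbours along the relation of the level below. The network does not notice up to time $\tau_{i-1}$. After that, and before $\tau_i$, it sees the variation only with the wrong dependence on the degree. Four vertices then yield the next relation.
3. At a Max level, we fix the neighbours' contribution one layer at a time, using only neighbours with small target values. These are chosen to dominate the remaining candidates in early Max layers, and to span their messages in all layers. The neighbour with the largest target value stays undetermined.

Together with Lemma 3.1, the theorem gives the classification. If Sum occurs in a schedule $\pi$, first in layer $j$, let $\pi^*=(\{\mathrm{Sum}\},\pi_{j+1},\dots,\pi_m)$.

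**Theorem 4.2.** *Let $\sigma,\pi$ be schedules.*

1. *$\sigma$-GNNs $\ge^{\mathbb N}$ $\pi$-GNNs if and only if $\pi\sqsubseteq\sigma$. The same holds over $\mathbb R$.*
2. *For a word $w$ containing Sum, $\sigma$-GNNs $\ge^{[0,1]}$ $w$-GNNs if and only if $w\sqsubseteq\sigma$.*
3. *$\sigma$-GNNs $\ge^{\{1\}}$ $\pi$-GNNs if and only if Sum does not occur in $\pi$, or $\pi^*\sqsubseteq\sigma$.*

The forest in Theorem 4.1 is chosen before the weights, which makes the lower bound robust.

**Corollary 4.3.** *Theorem 4.1 remains true if the weights may depend on the input graph, and if each layer receives an additional vector that is the same at all vertices and otherwise arbitrary. This covers global readouts and access to the graph size.*

## 5 Kind, Number and Order All Count

For a nonempty set $A$ of aggregations, an *$A$-GNN* is a GNN of any depth that uses only aggregations from $A$. By Lemma 3.1, the alternating (Sum, Mean)-GNNs of [Rosenbluth et al., 2023] compute the same transformations as $\{\mathrm{Sum},\mathrm{Mean}\}$-GNNs, and likewise for Max.

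**Corollary 5.1.** *$A$-GNNs $\ge^{\mathbb N}$ $B$-GNNs if and only if $B\subseteq A$. Moreover, $A$-GNNs $\ge^{\{1\}}$ $B$-GNNs if and only if $B\subseteq A$ or $\mathrm{Sum}\notin B$.*

Thus no two of the three aggregations are as expressive as all three, even on featureless graphs. Nor is a bounded supply of any one of them enough.

**Corollary 5.2.** *Let $\mathrm{agg}$ be any of the three aggregations, $k\ge1$ and $w=\mathrm{Sum}\cdot\mathrm{agg}^k$. The class of all GNNs that use $\mathrm{agg}$ in fewer layers than $w$ does, with any number of other layers, does not approximate $f_w$ over $\{1\}$.*

Layers also cannot be sorted into a normal form. A *run* of a word is a maximal block of equal letters.

**Corollary 5.3.** *Let $w$ begin with Sum and have $k\ge2$ runs. The class of all GNNs whose schedule is a word with fewer than $k$ runs does not approximate $f_w$ over $\{1\}$.*

Finally, we can say what it costs to avoid choosing a schedule.

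**Corollary 5.4.** *Over $\mathbb N$, the $3^m$ words of length $m$ define pairwise incomparable classes. A shortest word whose class subsumes all of them has length $3m$.*

## 6 Where the Rule Ends

The hypothesis on $w$ in Theorem 4.1(b) cannot be dropped. Over $[0,1]$, two Sum layers approximate $f_{\mathrm{Mean}}$ and $f_{\mathrm{Max}}$ [Rosenbluth et al., 2023, Section 4]. Nor can $[0,1]$ be replaced by $\{0,1\}$ there. On that domain $f_{\mathrm{Max}}=\min(1,f_{\mathrm{Sum}})$, so two Sum layers compute $f_{\mathrm{Max}\cdot\mathrm{Sum}}$.

We leave open the classification for words without Sum over $[0,1]$, and for words not beginning with Sum over finite domains with at least two values. Our hard functions are unbounded, so the results do not settle the corresponding question for Boolean classifiers. The forests are very large, and we have not tried to reduce their size.

## A Proofs

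### Proofs for Section 3

**Lemma 3.1.** *If $\pi\sqsubseteq\sigma$, then the transformation computed by any $\pi$-GNN is computed exactly by some $\sigma$-GNN.*

*Proof.* Put $t_0=0$. Given $t_{i-1}$, let $w_i$ be a member of $\pi_i$ whose first occurrence in $\sigma$ after layer $t_{i-1}$ is latest, and let $t_i$ be that occurrence. Every member of $\pi_i$ does occur after $t_{i-1}$. Otherwise, since $t_1,\dots,t_{i-1}$ is the greedy match of $w_1\cdots w_{i-1}$, some selection of $\pi$ would not be a subsequence of $\sigma$.

Thus the layers $t_{i-1}+1,\dots,t_i$ together offer all of $\pi_i$. Through these layers, keep a copy of the state of the $\pi$-GNN at time $i-1$, and store each required aggregation of that copy when it is offered. In layer $t_i$, apply the $i$th FNN. After the last such block, copy the state. ∎

### Proofs for Section 4

Fix $w=w_1\cdots w_m$, an architecture and one of the cases (a), (b), (c) of Theorem 4.1. Append to the architecture $m$ layers with schedule $w$, which will only copy the state. From now on, $\mathcal A$ and $\sigma$ denote the extended architecture and schedule, and $T$ their length. Define

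$$\tau_0=0,\qquad \tau_i=\min\{t>\tau_{i-1}:w_i\in\sigma_t\}\quad(i\in[m]).$$

All these numbers exist, and

$$w_i\notin\sigma_t\quad\text{whenever }\tau_{i-1}<t<\tau_i. \tag{1}$$

Since $w$ is not a subsequence of the original schedule, $\tau_m$ is an appended layer. The output of the original network is therefore the state at time $\tau_m-1$.

Let $D$ be the largest dimension of a state. Let $\Pi$ be $2$ raised to the number of ReLU nodes in $\mathcal A$.

### A.1 Blueprints

A *blueprint* is a finite set of *types*, each with a feature, together with multiplicities $a(j,k)\in\mathbb N$. We read $a(j,k)$ as the number of neighbours of type $k$ that $j$ has. We require that $a(j,k)>0$ if and only if $a(k,j)>0$, and that every type has a neighbour.

A GNN runs on a blueprint by the usual recursion, with type $j$ aggregating $a(j,k)$ copies of the state of $k$. In particular, $f_w(j)$ is defined.

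**Lemma A.1.** *For every type $j$ there is a finite featured tree whose root has the same states as $j$, under every GNN with at most $T$ layers.*

*Proof.* The root has type $j$ and $a(j,k)$ children of each type $k$. A non-root vertex of depth less than $T$, with type $k$ and a parent of type $k'$, has $a(k,k')-1$ children of type $k'$ and $a(k,k'')$ children of every other type $k''$. Each vertex has the feature of its type. All vertices of depth less than $T$ have the prescribed neighbours. By induction on $t$, each vertex of depth at most $T-t$ has the state of its type at time $t$. ∎

### A.2 The Construction

Let $i_0=0$ in cases (a) and (b), and $i_0=1$ in case (c). The blueprint has *levels* $i_0,\dots,m$ and some auxiliary types. The *upper neighbours* of a type are its neighbours on the next level.

We divide the levels into *stages*. A stage begins at $i_0$, and at every $i>i_0$ with $w_i\ne\mathrm{Max}$. So a stage consists of levels $i,\dots,i+r$, where $r\ge0$ and $w_{i+1}=\dots=w_{i+r}=\mathrm{Max}$. Its *top types* are those on level $i+r$.

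The stages are built from the bottom up. Each uses integers $R\ge2$ and $N_1,\dots,N_r\ge1$. These are specified in A.4 and A.5, and depend only on $\mathcal A$, $w$ and the earlier stages. Every type on a level receives a positive rational *value* $\eta$.

There are also two global scales $\Lambda$ and $X$, which are chosen last. Both are positive integers, except that in case (b) we set $X=1/R$ with the $R$ of the first stage. The set of types and their values will not depend on the scales.

**Grids.** The *grid* of a stage consists of the pairs $(n,\rho)$ with *column* $n\in\{1,R,\dots,R^{R-1}\}$ and *row* $\rho\in[R]$. A *subgrid of size $b$* is the product of $b$ columns and $b$ rows.

**Candidates.** Put $K=R^{3R}$. Once a stage is built, its *candidates* are the integer vectors $c$, indexed by its top types, with

$$|c|\le K,\qquad \sum_k c_k=0,\qquad \sum_k c_k\,\eta(k)>0 .$$

There are finitely many. There is at least one, because the top types constructed below do not all have the same value.

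**Cells of the first stage.** There is one *cell* for each grid point $(n,\rho)$. Its value is $\rho$, and the column plays no role.

- In cases (a) and (b), the cell has feature $\rho X$ and only upper neighbours. All types outside level $0$ have feature $0$.
- In case (c), the cell has its upper neighbours and enough private leaves to make its degree $\rho X$. All types have feature $1$.

**Cells of a later stage.** Let the stage begin at level $i$. Identify the top types of the previous stage with $[q]$, and let $K'$ be that stage's constant $K$. Put $M=RK'+1$, and

$$e_n=\begin{cases}1&w_i=\mathrm{Sum},\\ n&w_i=\mathrm{Mean}.\end{cases}$$

The stage has one auxiliary *filler* type. There is a cell $(c,n,\rho)$ for every candidate $c$ of the previous stage and every grid point. It has:

- $\Lambda e_n(M+\rho c_k)$ neighbours of type $k$ for each $k\in[q]$, which are positive numbers with total $\Lambda e_nMq$;
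- its upper neighbours;
- enough fillers to make its degree $2\Lambda Mqn$.

Its value is $\sum_k(M+\rho c_k)\eta(k)$ if $w_i=\mathrm{Sum}$, and this number divided by $2Mq$ if $w_i=\mathrm{Mean}$. For fixed $c$, the value is independent of $n$ and is a strictly increasing affine function of $\rho$.

**Gadgets and types.** The cells are the *gadgets of height $0$*. For $l\in[r]$, the gadgets of height $l$ are all multisets of exactly $N_l$ gadgets of height $l-1$. The value of such a gadget is the largest value of a member.

The types on level $i+l$ are all sequences $(g_r,\dots,g_l)$ in which $g_j$ has height $j$ and each entry is a member of the preceding one. The value of the type is $\eta(g_l)$. The multiplicities are as follows.

- For $l\ge1$, the type $(g_r,\dots,g_l)$ has as many neighbours of type $(g_r,\dots,g_l,g)$ as there are copies of $g$ in $g_l$. These are its *children*. Each has it as its single upper neighbour, its *parent*.
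- A type $(g_r,\dots,g_0)$ has the feature and the neighbours prescribed for the cell $g_0$. Private leaves form an auxiliary type of degree $1$.
- In a later stage, each $k\in[q]$ has exactly one neighbour of every type on level $i$. The same holds for the filler, which has no other neighbours.

The last rule ensures that **all top types of a stage have the same upper neighbours**. In the last stage they have none.

Let $\Theta$ be the number of types. No type has more than $\Theta$ upper neighbours. We require $\Lambda>\Theta$, and in case (c) also $X>\Theta$. Then all numbers of fillers and private leaves are positive, and we have a blueprint.

**Lemma A.2.** *Let $\nu$ be the number of indices $i>i_0$ with $w_i=\mathrm{Sum}$. Every type $k$ on level $m$ satisfies*

$$f_w(k)=\eta(k)\Lambda^\nu X+\delta_k .$$

*In cases (a) and (b), $\delta_k=0$. In case (c), $\delta_k$ stays bounded as $X\to\infty$ with $\Lambda$ fixed.*

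*Proof.* Write $f_i=f_{w_1\cdots w_i}$, and let $f_0$ be the feature. We prove the corresponding statement for $f_i$ on level $i$ by induction. On level $i_0$ we have $f_{i_0}=\rho X$.

Let $i>i_0$. The upper neighbours and fillers of a type on level $i$ are at distance at least $i-i_0+1$ from level $i_0$. In cases (a) and (b), $f_{i-1}$ therefore vanishes on them. In case (c), only types on level $1$ have multiplicities that depend on $X$, so $f_{i-1}$ on these neighbours is independent of $X$. All other neighbours lie on level $i-1$. The claim follows from the definition of $\eta$, using $\eta>0$ when $w_i=\mathrm{Max}$. ∎

Once the scales and a GNN realizing $\mathcal A$ are fixed, every type $k$ has definite states $h_k^t$. A *relation* of a stage with top level $j$ is a candidate $c$ such that

$$\sum_k c_kh_k^t=0\qquad\text{for all }t<\tau_j .$$

We will show that every stage has a relation. The arguments only select types of the finished blueprint, and never alter it.

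**Responses.** Let $g$ be a gadget, and let $H$ prescribe states for its upper neighbours. Run the GNN on the types inside $g$, with $H$ above them. Below them, in a later stage, use the actual states of the types in $[q]$ and of the filler. Denote the resulting state of $g$ at time $t$ by $h_g^t(H)$.

This *response* depends on $H$ only at times before $t$. The actual state of a type $(g_r,\dots,g_l)$ is the response of $g_l$ to the actual states of its upper neighbours.

### A.3 Sum and Mean Levels

Consider a later stage beginning at level $i$. Put

$$\kappa(n)=\begin{cases}1/n&w_i=\mathrm{Sum},\\ n&w_i=\mathrm{Mean}.\end{cases}$$

**Lemma A.3.** *Let $c$ be a relation of the previous stage. Fix $H$ and $t<\tau_i$. The grid can be coloured with $\Pi$ colours so that on each colour class, for every $s\le t$,*

$$h^s_{(c,n,\rho)}(H)=\alpha_s(n)+\rho\,\kappa(n)\,\beta_s, \tag{2}$$

*where the function $\alpha_s$ and the vector $\beta_s$ are common to the class.*

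*Proof.* Put $V_s=\sum_kc_kh_k^{s-1}$. In layer $s$, the sum over the neighbours of the cell is $\rho\Lambda e_nV_s$ plus a term that depends only on $n$. The mean is this sum divided by $2\Lambda Mqn$. The maximum is the same for all cells, since all multiplicities are positive.

If $s\le\tau_{i-1}$, then $V_s=0$. If $\tau_{i-1}<s<\tau_i$, then by (1) layer $s$ does not use $w_i$. For $w_i=\mathrm{Sum}$, the row can then enter only through the mean, as $\rho V_s/(2Mqn)$. For $w_i=\mathrm{Mean}$, it can enter only through the sum, as $\rho n\Lambda V_s$.

Hence every aggregated value that the cell receives up to layer $t$ has the form (2). Colour a grid point by the activation patterns of the cell's FNNs in these layers. All cells of the stage have the same feature. On a colour class, their states are therefore fixed affine functions of the received values, and the form (2) is preserved. ∎

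We use the bipartite Ramsey theorem: for every $b$, each $\Pi$-colouring of a sufficiently large subgrid has a monochromatic subgrid of size $b$. Indeed, fix $\Pi(b-1)+1$ rows. Every column has $b$ points of one colour in these rows. Among sufficiently many columns, $b$ agree on that colour and on those $b$ rows.

The next lemma will prevent an early Max layer from detecting high rows.

**Lemma A.4.** *Let $Q$ be a subgrid of size $b\ge4$, and let $\psi(n,\rho)=\alpha(n)+\rho\kappa(n)\beta$ be a real function on $Q$. There are a subgrid $Q'\subseteq Q$ of size $\lfloor b/2\rfloor-1$ and a point $x\in Q$, in a row below all rows of $Q'$, such that $\psi\le\psi(x)$ on $Q'$.*

*Proof.* Let the rows be $\rho_1<\dots<\rho_b$. Put $j=\lfloor b/2\rfloor$, and let $\theta$ be the maximum of $\psi$ on row $\rho_1$. If $\beta\le0$, then $\psi\le\theta$ everywhere, and we are done.

Let $\beta>0$. Call a column *low* if $\psi(n,\rho_j)\le\theta$, and *high* otherwise. If at least $j$ columns are low, take $j-1$ of them and the rows $\rho_2,\dots,\rho_j$. There $\psi\le\theta$.

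Otherwise, at least $j+1$ columns are high. Let $n^*$ be the high column with the largest $\kappa$. Every other high column $n$ has $R\kappa(n)\le\kappa(n^*)$. So for every row $\rho$ of $Q$,

$$\psi(n,\rho)\le\theta+R\kappa(n)\beta<\psi(n^*,\rho_j)+\kappa(n^*)\beta\le\psi(n^*,\rho_{j+1}).$$

Take $x=(n^*,\rho_{j+1})$, together with $j-1$ other high columns and $j-1$ of the rows $\rho_{j+2},\dots,\rho_b$. ∎

### A.4 Max Levels

Consider any stage, with levels $i,\dots,i+r$. Put $q=0$ if it is the first stage. Let $0\le l<r$, and let $\Gamma$ be the finite set of gadgets of height $l$. Each of them has a single upper neighbour.

We regard the following quantities as formal variables:

- the weights and biases;
- $\Lambda$, $1/\Lambda$, $X$ and $1/X$, as four separate variables;
- the entries of all states of the types in $[q]$ and of the filler, if present;
- the entries of all states $H$ of the parent.

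The number of variables depends only on $\mathcal A$ and $q$.

**Lemma A.5.** *There is a finite set $\mathcal P$ of tuples of rational polynomials in these variables with the following property. For all weights, scales and $H$, all $g\in\Gamma$ and all $t\le T$, the response $h_g^t(H)$ is the value of a member of $\mathcal P$ that involves $H$ only at times before $t$. The degrees of the polynomials are bounded in terms of $\mathcal A$ alone.*

*Proof.* Run the computation inside $g$ symbolically. Replace each ReLU by zero or by its argument, and each entry of a maximum by one of its arguments, in all possible ways. There are finitely many types inside $g$, so finitely many expressions arise. For any values of the variables, one of them is correct.

Features and multiplicities inside $g$ are rational polynomials of degree at most $1$ in $\Lambda$ and $X$. The reciprocal of each vertex degree is a rational multiple of $1$, $1/\Lambda$ or $1/X$. Hence the expressions are polynomials. If the FNNs have depth at most $d_0$, each layer raises their degree by at most $d_0+2$. ∎

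A *label* is a tuple $(1,p^0,\dots,p^{t-1})$ with $0\le t\le T$ and all $p^s\in\mathcal P$. There are finitely many labels. After padding with zeros, they lie in a $\mathbb Q$-vector space of some finite dimension $d$. **The number $d$ depends only on $\mathcal A$ and $q$**, and not on $R$ or $N_1,\dots,N_l$.

**Reweighting.** Let $\mu$ be a rational probability vector on $\Gamma$ with support $B$. Let $B\subseteq B'\subseteq\Gamma$, and let $\lambda$ assign labels to $\Gamma$ so that $\lambda(B')\subseteq\operatorname{span}_{\mathbb Q}\lambda(B)$. Then there is a rational probability vector $\mu'$ with support exactly $B'$ and

$$\sum_g\mu'(g)\lambda(g)=\sum_g\mu(g)\lambda(g). \tag{3}$$

To obtain it, give each $g\in B'\setminus B$ a small rational weight $\delta>0$. Subtract from the weights on $B$ the coefficients of a representation of $\delta\lambda(g)$ in terms of $\lambda(B)$. For small $\delta$, all weights stay positive. Their total remains $1$, because every label begins with $1$. For each triple $(\mu,B',\lambda)$ we fix one such $\mu'$, and call it the *reweighting of $\mu$ to $B'$ under $\lambda$*.

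**The choice of $N_{l+1}$.** Start from the uniform distributions on nonempty subsets of $\Gamma$, and apply at most $T$ reweightings. Only finitely many vectors arise, and they do not depend on the weights or the scales. Let $N_{l+1}$ be a common denominator of their entries. We identify each such vector $\mu$ with the gadget of height $l+1$ whose multiplicities are $N_{l+1}\mu$.

**Hidden families.** For a gadget $g$ of any height $l\le r$, let $[g]$ be the type $(g_r,\dots,g_l)$ in which $g_l=g$ and each other entry consists only of copies of the next.

A *family of height $l$* on a subgrid $Q$ assigns to each $x\in Q$ a gadget $g_x$ of height $l$, so that $\eta(g_x)$ depends only on the row of $x$ and strictly increases with it. Gadgets may repeat within a row. The family is *hidden* if all types $[g_x]$ have the same state at each time $t<\tau_{i+l}$.

The *cell family* is a family of height $0$ on the whole grid.

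- In the first stage it consists of all cells, and it is hidden. In cases (a) and (b) this is vacuous, since $\tau_0=0$. In case (c), only Mean and Max are used before $\tau_1$, so all types have equal states at those times.
- In a later stage it consists of the cells $(c,n,\rho)$, for a fixed relation $c$ of the previous stage.

**Lemma A.6.** *There is a function $\varphi:\mathbb N\to\mathbb N$, depending only on $\mathcal A$ and $q$, with the following property. Let $l<r$. Suppose that a family of height $l$, on a subgrid of size at least $\varphi(b)$, is hidden or is the cell family. Then there is a hidden family of height $l+1$ on a subgrid of size $b$.*

*Proof.* Let $(g_x)$ be the given family. Put $\tau'=\tau_{i+l}$ and $\tau=\tau_{i+l+1}$. We begin with an observation.

> **(F)** For a gadget $\mu$ of height $l+1$, the states of $[\mu]$ up to time $t$ are determined by the following data, through a rule that does not depend on $\mu$: for each $s<t$, the average of its children's states at time $s$ and, if $\mathrm{Max}\in\sigma_{s+1}$, their maximum.

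Indeed, $[\mu]$ always has $N_{l+1}$ children. The features and multiplicities along its chain of parents within the stage do not depend on $\mu$. Neither do the upper neighbours of the top type at the end of that chain.

For $t=0,\dots,\tau-1$ we construct a subgrid $Q_t$, and a vector $\mu_t$ whose support $B_t$ consists of members of the family. The vector $\mu_t$ arises from a uniform distribution by $t$ reweightings. We also choose $p_g^s\in\mathcal P$ for all $g\in\Gamma$ and $s<t$.

Let $H_t$ list the states of $[\mu_t]$ at times $0,\dots,t$. For $s\le t$, abbreviate $h_g^s(H_t)$ to $h_g^s$. Put $\lambda_t(g)=(1,p_g^0,\dots,p_g^{t-1})$. We maintain four conditions.

1. For all $g\in\Gamma$ and $s<t$, the value of $p_g^s$ is $h_g^s$.
2. For $x\in Q_t$, the value $\eta(g_x)$ exceeds the value of every member of $B_t$.
3. For $x\in Q_t$, we have $\lambda_t(g_x)\in\operatorname{span}_{\mathbb Q}\lambda_t(B_t)$.
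4. For $x\in Q_t$ and $s<t$ with $\mathrm{Max}\in\sigma_{s+1}$, we have $h^s_{g_x}\le\max_{g\in B_t}h_g^s$.

They have the following consequence.

> **(S)** Let $B_t\subseteq B'\subseteq B_t\cup\{g_x:x\in Q_t\}$, and let $\mu'$ be the reweighting of $\mu_t$ to $B'$ under $\lambda_t$. Then $[\mu']$ has the states $H_t$ at times $0,\dots,t$.

The reweighting exists by condition 3, and the states agree at time $0$. Suppose that they agree up to time $s<t$. Then a child $g$ of either type has the states $h_g^0,\dots,h_g^s$. The averages agree by (3) and condition 1. The relevant maxima agree by condition 4. By (F), the states agree at time $s+1$. This proves (S).

*Start.* Let $\mu_0$ be uniform on the gadgets of the lowest row. Obtain $Q_0$ by deleting that row and one column. All four conditions hold.

*Step from $t$ to $t+1<\tau$.* By Lemma A.5, choose $p_g^t\in\mathcal P$ with value $h_g^t$ for every $g\in\Gamma$.

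We first choose a subgrid $Q'\subseteq Q_t$. If $\mathrm{Max}\notin\sigma_{t+1}$, let $Q'=Q_t$. Otherwise we arrange the following:

> **(D)** For each coordinate, some $y\in Q_t$ in a row below all rows of $Q'$ satisfies $h^t_{g_x}\le h^t_{g_y}$ in that coordinate, for all $x\in Q'$.

In this situation $t<\tau'$, by (1) and $w_{i+l+1}=\mathrm{Max}$. There are two cases.

- *The family is hidden.* We claim that up to time $t$, the type $[\mu_t]$ has the same states as the parent of each $[g_x]$. If this holds up to time $s<t$, then up to time $s$ the children of $[\mu_t]$ have the common states of the types $[g_x]$. By (F), the claim extends to time $s+1$. It follows that $h^t_{g_x}$ is the state of $[g_x]$ at time $t$, which is independent of $x$. Deleting the lowest row and one column gives (D).
- *The family is the cell family of a later stage.* Here $\tau'=\tau_i$. Apply Lemma A.3 with $H_t$, and pass to a monochromatic subgrid. Then apply Lemma A.4 to each of the at most $D$ coordinates of $h^t$ in turn. This gives (D).

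Next, divide the rows of $Q'$, in increasing order, into $d+1$ blocks of equal size, discarding any remainder. Let $W_j$ be the span of the labels $\lambda_{t+1}(g_x)$ with $x\in Q'$ in the first $j$ blocks. Then

$$0=W_0\subseteq W_1\subseteq\dots\subseteq W_{d+1},$$

so $W_j=W_{j-1}$ for some $j\in[d+1]$. Let $Q_{t+1}$ be a subgrid of $Q'$ whose rows form block $j$. Put

$$B_{t+1}=B_t\cup\{g_x: x\in Q_t\text{ lies in a row below block }j\},$$

and let $\mu_{t+1}$ be the reweighting of $\mu_t$ to $B_{t+1}$ under $\lambda_t$.

By (S), $H_{t+1}$ extends $H_t$. Hence the responses $h_g^s$ with $s\le t$ and the values of the chosen polynomials are unchanged, which gives condition 1. Condition 2 holds because values increase with the row. Condition 3 follows from $W_j=W_{j-1}$. Condition 4 is inherited for $s<t$, and follows from (D) for $s=t$.

*End.* For $x\in Q_{\tau-1}$, let $g'_x$ be the reweighting of $\mu_{\tau-1}$ to $B_{\tau-1}\cup\{g_x\}$ under $\lambda_{\tau-1}$. We have used $\tau\le T$ reweightings, so $g'_x$ is a gadget of height $l+1$. By condition 2, $\eta(g'_x)=\eta(g_x)$. By (S), all types $[g'_x]$ have the same states before time $\tau$. Thus $(g'_x)$ is a hidden family.

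In each step, the size of the new subgrid is bounded below by a function of the old size that tends to infinity and depends only on $\Pi$, $D$ and $d$. There are at most $T$ steps, so the function $\varphi$ exists. ∎

### A.5 Every Stage Has a Relation

**The choice of $R$.** In each stage, choose $R\ge2$ to be at least the $r$-fold iterate $\varphi^{r}(2)$, and large enough that every $\Pi$-colouring of the grid has a monochromatic subgrid of size $2$. This choice depends only on $\mathcal A$, $q$ and $r$. After it, $N_1,\dots,N_r$ are chosen in turn as in A.4. The construction is now fully specified, without reference to the weights.

**Lemma A.7.** *For all admissible scales and every GNN realizing $\mathcal A$, every stage has a relation.*

*Proof.* We use induction over the stages, so the cell family of the current stage is defined.

Suppose that the stage is the first one, or that $r\ge1$. Applying Lemma A.6 $r$ times gives a hidden family of height $r$ on a subgrid of size $2$. Take members $g$ and $g'$ from its higher and lower row. These are top types with $\eta(g)>\eta(g')$ and equal states before $\tau_{i+r}$. The vector with entry $1$ at $g$, entry $-1$ at $g'$ and zeros elsewhere is a relation.

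It remains to treat a later stage with $r=0$. Its cells are its top types, and they have the same upper neighbours. Apply Lemma A.3 with a relation $c$ of the previous stage, the actual states of these neighbours, and $t=\tau_i-1$. Choose a monochromatic subgrid $\{n,n'\}\times\{\rho,\rho'\}$. Write $\mathbf 1_{n,\rho}$ for the unit vector of the cell $(c,n,\rho)$, and put

$$c'=nn'\Big(\kappa(n')\,(\mathbf 1_{n,\rho'}-\mathbf 1_{n,\rho})-\kappa(n)\,(\mathbf 1_{n',\rho'}-\mathbf 1_{n',\rho})\Big).$$

The entries of $c'$ are integers of absolute value at most $R^{3R}$, and they sum to $0$. By (2), for every $s<\tau_i$,

$$\sum_kc'_kh_k^s=nn'(\rho'-\rho)\big(\kappa(n')\kappa(n)-\kappa(n)\kappa(n')\big)\beta_s=0 .$$

The values of these cells are affine in the row, with some slope $\gamma>0$, and independent of the column. Hence

$$\sum_kc'_k\eta(k)=nn'(\rho'-\rho)\,\gamma\,\big(\kappa(n')-\kappa(n)\big)\ne0 .$$

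So $c'$ or $-c'$ is a relation. ∎

**Proof of Theorem 4.1.** Let $q$ now be the number of top types of the last stage, and $K$ its constant. Let $\gamma_0>0$ be the minimum of $\sum_kc_k\eta(k)$ over its finitely many candidates. None of these numbers depends on the scales. With the notation of Lemma A.2, choose the scales so that

$$\gamma_0\Lambda^\nu X>qK\big(\varepsilon+\max_k|\delta_k|\big).$$

In cases (a) and (c), take $\Lambda=\Theta+1$ and $X$ large. In case (b) we have $\nu\ge1$, and we take $\Lambda$ large.

Let $G$ be the disjoint union of the trees that Lemma A.1 gives for these $q$ types. It is featured over $S$, and it does not depend on the weights. Since $m\le T$, that lemma applies to $f_w$ as well as to every realization of $\mathcal A$.

Take any realization $\mathcal N$ of the original architecture, extended by the copying layers. By Lemma A.7, the last stage has a relation $c$. If $v_k$ is the root for type $k$, then $\sum_kc_k\,\mathcal N(G,v_k)=0$. Therefore

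$$\sum_kc_k\big(f_w(G)(v_k)-\mathcal N(G,v_k)\big)\ \ge\ \gamma_0\Lambda^\nu X-qK\max_k|\delta_k|\ >\ qK\varepsilon .$$

Since $\sum_k|c_k|\le qK$, the error exceeds $\varepsilon$ at some root. ∎

**Proof of Theorem 4.2.** In parts 1 and 2, sufficiency is Lemma 3.1. If $\pi\not\sqsubseteq\sigma$, choose a selection $w$ of $\pi$ with $w\not\sqsubseteq\sigma$. A $\pi$-GNN computes $f_w$. By Theorem 4.1(a), $\sigma$-GNNs do not approximate it over $\mathbb N$, and hence not over $\mathbb R$. Necessity in part 2 follows in the same way from Theorem 4.1(b).

For part 3, consider featureless graphs. Before the first layer that contains Sum, all vertices of all graphs have the same state $z$. If there is no such layer, the output is a constant, which any schedule can compute. Otherwise, that layer receives only $\deg(v)\,z$ and copies of $z$. Its output is an FNN function of the degree, so a single initial Sum layer can produce it. Also $\pi^*\sqsubseteq\pi$. Hence $\pi$-GNNs and $\pi^*$-GNNs compute the same transformations on featureless graphs. Every selection of $\pi^*$ begins with Sum, so Lemma 3.1 and Theorem 4.1(c) finish the proof. ∎

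**Proof of Corollary 4.3.** On a fixed graph, an input vector common to all vertices can be absorbed into the biases of the layer that receives it. On each graph, the extended network therefore agrees with some realization of one fixed ordinary architecture with the same schedule. The forest for that architecture defeats all its realizations. ∎

### Proofs for Section 5

Under the hypotheses of Theorem 4.1, each individual $\sigma$-GNN has unbounded error on $f_w$. Hence no union of such classes approximates $f_w$ either.

**Proof of Corollary 5.1.** If $B\subseteq A$, subsumption is immediate. If $\mathrm{Sum}\notin B$, then $B$-GNNs compute only constants on featureless graphs. Conversely, let $\mathrm{agg}\in B\setminus A$. Over $\mathbb N$, apply Theorem 4.1(a) to the one-letter word $\mathrm{agg}$. Over $\{1\}$, with $\mathrm{Sum}\in B$, apply Theorem 4.1(c) to $\mathrm{Sum}\cdot\mathrm{agg}$. ∎

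**Proof of Corollaries 5.2 and 5.3.** Passing to a subsequence increases neither the number of occurrences of an aggregation nor the number of runs of a word. So $w$ is not a subsequence of any schedule in the class, and Theorem 4.1(c) applies. ∎

**Proof of Corollary 5.4.** Distinct words of equal length are not subsequences of each other, so Theorem 4.2 gives incomparability. By the same theorem, a word $\sigma$ subsumes them all if and only if $\pi\sqsubseteq\sigma$, where $\pi$ has $m$ layers that each contain all three aggregations. The proof of Lemma 3.1 then gives $m$ disjoint blocks of $\sigma$, each containing all three letters. So $\sigma$ has length at least $3m$. The word $(\mathrm{Sum}\cdot\mathrm{Mean}\cdot\mathrm{Max})^m$ attains this length. ∎
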